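# Computational Complexity of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard training reaches an approximate stationary point of any smooth loss in polynomial time. Convergence guarantees for adversarial training need more, such as concavity in the input or access to optimal attacks. We ask whether such assumptions can be removed. Given $N$ examples, the goal is a model and one attack per example that a projected gradient step moves by at most $\eta$. We show that the complexity of this problem changes at $\eta\asymp N^{-1/2}$, the scale of the sampling error of the gradient. At polynomially finer accuracy, it inherits the PPAD-completeness of min-max optimization. For $\eta\ge5N^{-1/2}$, smoothing the loss yields a potential function and places the problem in CLS, so it is not PPAD-hard unless PPAD ⊆ PLS. Nevertheless, we prove that it is UEOPL-hard for $\eta\asymp N^{-a}$, however small the constant $a>0$ is. An adversarial training algorithm that always converges in polynomial time would therefore solve parity games and simple stochastic games in polynomial time. We also prove that no black-box reduction strengthens this hardness to CLS. All results hold for both $L_2$ and $L_\infty$ attacks.

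## 1 Introduction

Small perturbations of the input can change the predictions of a deep network. The standard defense is adversarial training [1], which alternates between attacking each training example and updating the model on the attacked data.

Adversarial training is harder to optimize than standard training. Liu et al. [2] traced this to the non-smoothness of the adversarial loss. Kanai et al. [3] showed that the loss is locally smooth while an interior or $L_2$-constrained attack follows one non-degenerate local maximum, and proposed EntropySGD to smooth it elsewhere. They also identified what their analysis leaves out: there can be many local maxima, and the optimal one is hard to find. This raises a basic question. *Can any algorithm make adversarial training converge in polynomial time under smoothness alone?*

Bernasconi and Castiglioni [4] recently proved that finding a stationary point of a smooth min-max problem is PPAD-hard. This answers the question for a single attacker. Adversarial training, however, has $N$ separate attackers, each with weight $1/N$. Their average gradient has sampling error of order $N^{-1/2}$, so accuracies at or above this scale are the ones of statistical interest.

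We analyze the problem at every accuracy $\eta=5N^{-a}$. First, we prove hardness for every $a>0$, using a loss whose training dynamics carry out a recursive computation that disagreement among attackers cannot stop. Next, we show that for $a\le1/2$ the attackers maximize a potential built from a smoothed loss. Thus the known PPAD-hardness cannot extend to this range unless PPAD ⊆ PLS. Finally, we rule out CLS-hardness by black-box reductions.

| Problem | Exponent | Complexity |
|---|---|---|
| Standard training | $a>0$ | polynomial time |
| Adversarial training | $0<a\le1/2$ | UEOPL-hard (Theorem 1), in CLS (Theorem 3), not black-box CLS-hard (Theorem 4) |
| Adversarial training | $a>1/2$ | PPAD-complete (Theorem 2, from [4]) |

## 2 Preliminaries

### 2.1 Adversarial training and its stationary points

Fix $p\in\{2,\infty\}$ and a rational $\varepsilon>0$. Attacks lie in $\mathcal D=\{\delta\in\mathbb R^d:\|\delta\|_p\le\varepsilon\}$, and parameters lie in $\Theta=[-1,1]^m$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for Euclidean projection. Let $\ell_n(\delta_n,\theta)$ be the loss on the $n$-th example perturbed by $\delta_n$. For an attack profile $\delta\in\mathcal D^N$, set
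$$L(\delta,\theta)=\frac1N\sum_{n=1}^N\ell_n(\delta_n,\theta).$$
Adversarial training aims at $\min_\theta\max_\delta L(\delta,\theta)$. We assume smoothness as in [2, 3], in both variables and with normalized constants.

**Assumption 1.** Each $\ell_n$ takes values in $[0,1]$. Its gradient with respect to $(\delta_n,\theta)$ has norm at most $1$ and is $1$-Lipschitz.

**Definition 1.** A point $(\delta,\theta)\in\mathcal D^N\times\Theta$ is *$\eta$-stationary* if
$$\|\theta-\Pi_\Theta(\theta-\nabla_\theta L(\delta,\theta))\|\le\eta,\qquad \|\delta_n-\Pi_{\mathcal D}(\delta_n+\nabla_\delta\ell_n(\delta_n,\theta))\|\le\eta\quad\text{for all }n.$$
We call these norms the *residuals*. For a constant $a>0$, $\mathrm{AT}(a)$ is the problem of finding a $5N^{-a}$-stationary point.

The attacks need not be optimal, or even locally optimal. The definition only asks that training with projected gradient (PGD) attacks has nearly stopped moving. Without attacks, projected gradient descent achieves this in $O(\eta^{-2})$ steps.

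An instance gives $N,m,d$ in unary, together with a program that evaluates each $\ell_n$ and its gradient to any requested number of bits in polynomial time. Assumption 1 is a promise. Membership in a class means a polynomial-time reduction to a problem in that class that is correct under this promise.

### 2.2 Complexity classes

PPAD captures the computation of Brouwer fixed points [5], and PLS captures local search [6]. Their intersection is the class CLS. A complete problem for CLS is finding a stationary point of a smooth function on $[0,1]^2$ to exponentially small accuracy [7]. The subclass UEOPL contains parity games, simple stochastic games, and P-matrix linear complementarity [8]. None of these is known to be solvable in polynomial time.

Our reductions pass through games on cubes.

**Definition 2.** A *game* is a function $F(z,y)$ on a product of two cubes of constant side length. We require that $F$ and $\nabla F$ can be evaluated in polynomial time, and that $|F|$, $\|\nabla F\|$, and the Lipschitz constant of $\nabla F$ are polynomially bounded. A tuple $(z;y^1,\dots,y^N)$ is a *$\xi$-equilibrium* if, for all coordinates $i$, all $n$, and all feasible values $z_i',y_i'$,
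$$\frac1N\sum_n\partial_{z_i}F(z,y^n)\,(z_i'-z_i)\ge-\xi,\qquad \partial_{y_i}F(z,y^n)\,(y_i'-y_i^n)\le\xi .$$

**Proposition 1** ([4]). *For $N=1$ and inverse-polynomial $\xi$, finding a $\xi$-equilibrium of a game is PPAD-hard.*

### 2.3 Related work

Convergence of adversarial training has been proved under local strong concavity [9], for very wide networks [10], for small attack radii [11], and with an oracle for nearly optimal attacks [12]. In the last setting the objective is weakly convex, and Li and Pan [13] determined the oracle complexity of that class. We make none of these assumptions.

Daskalakis et al. [14] proved PPAD-hardness of min-max optimization with coupled constraints. Proposition 1 removed the coupling, and Bernasconi et al. [15] added an exponential query lower bound. These are the closest results to ours, and all concern one attacker. Adversarial team games lie in CLS [16], but there the attacker's payoff is linear and inverse-polynomial accuracy is achievable in polynomial time.

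We use several earlier ideas. Following a line through recursively stored checkpoints comes from Savitch [17] and Bennett [18], and is used for search problems in [8, 19]. Smooth gates whose feedback has a favorable sign appear in [20]. That averaging nearly convexifies a separable problem is classical [21], and Moreau envelopes were applied to adversarial training in [12, 22]. Theorem 4 glues certificates in the spirit of the separation of UEOPL from CLS by Göös et al. [23].

## 3 Hardness of adversarial training

The following lemma lets us work with games for either type of constraint. All proofs are in Appendix A.

**Lemma 1.** *Given a game $F$ and an inverse-polynomial $\xi$, one can construct in polynomial time a loss $\ell$ satisfying Assumption 1 and an inverse-polynomial $\eta_0$ with the following property. For every $N$, each $\eta_0$-stationary point for $\ell_1=\dots=\ell_N=\ell$ is, after rescaling, a $\xi$-equilibrium of $F$.*

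### 3.1 Hardness at every polynomial accuracy

Since $\eta_0$ does not depend on $N$, it suffices to find a game that stays hard for arbitrarily many attackers.

**Problem formulation (LINE).** We are given integers $k,K\ge1$ and circuits on words $u\in\{\pm1\}^k$. They decide whether $u$ is *valid*, and compute a *time* $t(u)\in\{0,\dots,2^K-1\}$ and a word $\mathrm{next}(u)$. A valid word $u^{\rm in}$ of time $0$ is given. The task is to find one of the following:

- an *end*: a valid $u$ such that $\mathrm{next}(u)$ is not a valid word of time $t(u)+1$;
- a *collision*: two distinct valid words with the same time.

This is a variant of the forward line problems of [8].

**Lemma 2.** *LINE is UEOPL-hard.*

Our game imitates the recursion that crosses a time interval by crossing its two halves. The learner makes the calls, which lowers the loss. The attackers return the results, which raises it again. In this way an exponentially long computation fits into a polynomially bounded loss.

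**Registers.** A register is a vector in $[-4,4]^k$. Its sign vector is denoted by $s(\cdot)$, with $\mathrm{sign}(0)=1$. A register $z$ *holds* a word $u$ if $u_iz_i\ge2$ for all $i$.

The learner owns $z_{j,b}$ for $1\le j\le K$ and $b\in\{0,1,2\}$, and also $z_{K+1,2}$. For $j\le K$ and $b\in\{0,1\}$, the register $z_{j,b}$ has two *sources* $z_r$, where $r\in\{(j,b+1),(j+1,2)\}$. For each source, the attacker owns a *mirror* register $y_{j,b,r}$.

**Gates.** Let $\sigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
$$\phi_1(z)=\prod_i\sigma(|z_i|-1),\qquad \phi_2(z)=\prod_i\sigma(|z_i|-2).$$

**Nodes.** A node is a binary string $v$ of length at most $K$. It represents the interval from $t_v=\sum_iv_i2^{K-i}$ to $e_v=t_v+2^{K-|v|}$. A non-root node with last bit $b$ uses the register $z_v:=z_{|v|,b}$. The *activity* of a node is defined by $h_\emptyset=1$ and
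$$h_{vb}=h_v\,\phi_2(z_{vb})\,\mathbf 1[s(z_{vb})\text{ is valid and has time }t_{vb}].$$
A node is *active* if $h_v>0$.

Each node passes a word $c_v$ to a register $\hat z_v$. For $|v|<K$, let $\hat z_v=z_{|v|+1,0}$ and $c_v=s(z_v)$, with $c_\emptyset=u^{\rm in}$. For $|v|=K$, let $\hat z_v=z_{K+1,2}$ and $c_v=\mathrm{next}(s(z_v))$.

**The game.** Let $\chi_{j,b,r}$ be the indicator that $s(z_{j,b})$ and $s(y_{j,b,r})$ are both valid and that the time of the second exceeds that of the first by $2^{K-j}$. Put $C=30kK$ and $\gamma=(80kC)^{-6}/26$. The game is $F=F_{\rm call}+F_{\rm ret}+F_{\rm copy}$, where
$$
\begin{aligned}
F_{\rm call}&=-\sum_v h_v\,\big(4k+\langle c_v,\hat z_v\rangle\big),\\
F_{\rm ret}&=\sum_{j,b,r}\chi_{j,b,r}\,\phi_1(z_{j,b})\,\phi_1(y_{j,b,r})\,\big(C\|z_{j,b}\|_1+4k-\langle s(y_{j,b,r}),z_{j,b+1}\rangle\big),\\
F_{\rm copy}&=\gamma\sum_{j,b,r}\langle y_{j,b,r},z_r\rangle .
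\end{aligned}
$$

The first term starts the first subcall of an active node. The second rewards an attacker who shows the result of a call, and makes the learner close that call and store the result. The third shows the attackers any result that the learner has stored.

Fix a $\gamma$-equilibrium with any number of attackers. Let $W$ consist of $u^{\rm in}$ and the sign vectors of all registers of all players.

**Lemma 3.** *Suppose that $W$ contains no end and no collision. If $v\ne\emptyset$ is active, then no source of $z_v$ holds a valid word of time $e_v$.*

**Lemma 4.** *Suppose that $W$ contains no end and no collision. If $v$ is a deepest node with $h_v=1$, then $z_{|v|+1,2}$ holds a valid word of time $e_v$.*

Lemma 3 says that a finished call is closed, and Lemma 4 says that the deepest fully open call is finished. Attackers may disagree on whether to return a result. All who do so return the same word, so their gradients cannot cancel. The two conclusions are incompatible, which gives our main hardness result.

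**Theorem 1.** *For every $a>0$, $\mathrm{AT}(a)$ is UEOPL-hard. This holds even if the loss is computed by a polynomial-size feedforward network with ReLU and square activations whose inputs are $\delta_n$ and $\theta$.*

The theorem applies to every algorithm, including those that smooth the loss or inspect the network. Moreover, Sink-of-Verifiable-Line is a special case of LINE, and it is hard on average given subexponentially secure indistinguishability obfuscation and one-way functions [19]. Under that assumption, $\mathrm{AT}(a)$ has no polynomial-time algorithm for any $a>0$.

### 3.2 Accuracy below the sampling error

At finer accuracy, the average gradient constrains individual examples. The next result is a short consequence of Proposition 1.

**Theorem 2.** *$\mathrm{AT}(a)$ is in PPAD for every $a>0$, and is PPAD-complete for every $a>1/2$.*

## 4 Smoothing for adversarial training

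### 4.1 A potential function for the attackers

We now show that the exponent $1/2$ in Theorem 2 is sharp. For a fixed attack profile, consider the Moreau envelope
$$M(\delta,\theta)=\min_{\theta'\in\Theta}\big\{L(\delta,\theta')+\|\theta'-\theta\|^2\big\},$$
and let $\theta^+$ be the minimizer. This is the zero-temperature analogue of the EntropySGD objective in [3], applied with the attacks held fixed. The minimized function is $1$-strongly convex and $3$-smooth, so $M$ and $\theta^+$ are computable to any precision in polynomial time.

**Lemma 5.** *If $\delta'$ differs from $\delta$ only in the $n$-th attack, then*
$$M(\delta',\theta)\ge M(\delta,\theta)+\frac{\ell_n(\delta_n',\theta^+)-\ell_n(\delta_n,\theta^+)}{N}-\frac2{N^2}.$$

One attacker gains at order $1/N$, while the learner's reaction costs only order $1/N^2$. We unroll $N$ proximal steps, each with its own attack profile, and let the attackers maximize the resulting sequence of envelope values lexicographically. Every local maximum contains a stationary point.

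**Theorem 3.** *For every $0<a\le1/2$, $\mathrm{AT}(a)$ is in CLS.*

By [7], adversarial training to accuracy $5N^{-1/2}$ thus reduces to smooth minimization to exponentially small accuracy. It is not PPAD-hard unless PPAD ⊆ PLS.

### 4.2 A barrier to stronger hardness

It is natural to ask whether Theorem 3 has a matching lower bound. Consider a search problem whose input is accessed by queries. A *black-box reduction of cost $q$* from it to $\mathrm{AT}(a)$ fixes $N,m,d\le q$ and assigns to every input losses that satisfy Assumption 1. For each point $(\delta,\theta)$ it provides two decision trees of depth at most $q$:

- the *evaluation tree* returns all values $\ell_n(\delta_n,\theta)$ and their gradients;
- the *solution tree* queries a solution of the search problem whenever $(\delta,\theta)$ solves $\mathrm{AT}(a)$.

The reduction in Theorem 1 has this form, with cost polylogarithmic in the number of words and times.

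**Theorem 4.** *There is a query problem in PPAD ∩ PLS with $T+T^2$ input cells such that, for $0<a\le1/2$, every black-box reduction from it to $\mathrm{AT}(a)$ has cost $\Omega(T^{1/12})$.*

In this range, black-box arguments therefore cannot replace UEOPL in Theorem 1 by CLS, PLS, or PPAD.

### 4.3 Limitations of the analysis

We do not know whether $\mathrm{AT}(a)$ belongs to UEOPL for $a\le1/2$. The hardness results concern constructed networks with fixed internal weights, so particular architectures or data distributions may be easier. The local search behind Theorem 3 can take exponential time. Finally, stationarity describes convergence and does not certify robustness.

## 5 Conclusion

Smoothness alone cannot give adversarial training a polynomial-time convergence guarantee, for $L_2$ or $L_\infty$ attacks, unless all of UEOPL is tractable. At the same time, averaging over the data gives the problem a potential function down to the scale of the sampling error, and polynomially below that scale the problem is PPAD-complete. Finding the exact class above the threshold remains open.

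## A Proofs

### A.1 Proof of Lemma 1

Rescale the cubes to $[-1,1]^m$ and $[-1,1]^d$, which preserves Definition 2. Let $B\ge1$ be a polynomial bound on $\|\nabla F\|$, assume $\xi\le1$, and put $\beta=\xi/(4B)$.

Let $\mathrm{sat}:\mathbb R\to[-1,1]$ be the odd function whose derivative equals $1$ on $[0,1-\beta/2]$, falls linearly to $0$ on $[1-\beta/2,1+\beta/2]$, and is $0$ afterwards. Apply it coordinatewise and define, for $\|w\|_p\le2d$,
$$G(\theta,w)=F(\theta,\mathrm{sat}(w))-\frac{2B}{\beta}\sum_i(|w_i|-1+\beta)_+^2 .$$
For a large enough polynomial $Q$, the loss $\ell(\delta,\theta)=\frac12+G(\theta,2d\delta/\varepsilon)/Q$ satisfies Assumption 1.

Let $D$ bound the diameters of $\mathcal D$ and $\Theta$. In either set, suppose that $x^+=\Pi(x+g)$, $\|g\|\le1$, and $\|x^+-x\|\le\eta_0$. The projection inequality gives, for every feasible $x'$,
$$\langle g,x'-x\rangle\le\langle x^+-x,x'-x^+\rangle+\langle g,x^+-x\rangle\le\eta_0(D+1).$$
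Take $\eta_0=\xi/(4Q(D+1))$. At an $\eta_0$-stationary point, no feasible deviation of the learner or of an attacker then has first-order gain above $\xi/4$, measured in $G$.

Consider one attacker $w$. If $|w_i|>1-\beta/2$, the penalty has slope at least $2B$. Setting $w_i$ to zero would be feasible and would gain at least $B|w_i|>\xi/4$. Hence all $|w_i|\le1-\beta/2$, so $\mathrm{sat}(w)=w$, and the learner's condition for $F$ follows.

Unit steps in any coordinate of $w$ are now feasible, so $|\partial_{w_i}G|\le\xi/4$. Thus $\partial_{y_i}F$ is within $\xi/4$ of $\lambda_i\,\mathrm{sign}(w_i)$, where $0\le\lambda_i\le2B$ and $\lambda_i=0$ unless $|w_i|>1-\beta$. For $y_i'\in[-1,1]$ we obtain $\partial_{y_i}F\cdot(y_i'-w_i)\le2B\beta+\xi/2=\xi$. ∎

### A.2 Proof of Lemma 2

The defining problem of UEOPL [8] gives circuits $S,P$ from bit strings to bit strings, and a circuit $V$ with values in $\{0,\dots,2^K-1\}$. They satisfy $P(0)=0\ne S(0)$ and $V(0)=0$. Its solutions include:

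1. any $x$ with $P(S(x))\ne x$;
2. any $x\ne S(x)$ with $P(S(x))=x$ and $V(S(x))\le V(x)$;
3. any distinct $x,x'$, neither fixed by $S$, with $V(x)=V(x')$ or $V(x)<V(x')<V(S(x))$.

Let words encode pairs $(t,x)$, with time $t$. Call $(t,x)$ valid if $S(x)\ne x$, $P(S(x))=x$, and $V(x)\le t<V(S(x))$. Its successor is $(t+1,x)$ if $t+1<V(S(x))$, and $(t+1,S(x))$ otherwise.

If $(0,0)$ is invalid, then $0$ is a solution of type 1 or 2. Otherwise take it as $u^{\rm in}$. A collision gives a solution of type 3. At an end, the pair $(V(x'),x')$ is invalid, where $x'=S(x)$. If $S(x')=x'$, then $P(S(x'))=x\ne x'$, so $x'$ is of type 1. Otherwise $x'$ is of type 1 or 2 by the definition of validity. ∎

### A.3 Proofs of Lemmas 3 and 4 and Theorem 1

We use $0\le\sigma'\le\min\{3/2,\,6\sqrt\sigma\}$. A node is determined by its depth and starting time, so each register serves at most one active node. Hence there are at most $2K$ active non-root nodes, and at most two at each depth.

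Let $\bar F$ be the average of $F$ over the attackers. Its derivative in coordinate $i$ of a learner's register $z$ has four parts.

- **Pull** comes from the inner products with $z$ in $F_{\rm call}$ and $F_{\rm ret}$. Its absolute value is at most $2$.
- **Feedback** comes from the factors $h_v$. Only active nodes contribute, because $\sigma=0$ implies $\sigma'=0$. Its absolute value is at most $2K\cdot\frac32\cdot8k=24kK$. It is nonpositive in the direction that increases $|z_i|$.
- **Penalty** comes from the terms of $F_{\rm ret}$ that contain $\phi_1(z)$. It vanishes if $|z_i|\le1$, and is nonnegative in the direction that increases $|z_i|$.
- **Copy** comes from $F_{\rm copy}$. Its absolute value is at most $12\gamma$, because $z$ is the source of at most three mirrors.

The sign statements hold because the expressions in parentheses in $F_{\rm call}$ and $F_{\rm ret}$ are nonnegative. The registers $z_{j,2}$ have no feedback and no penalty.

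**Proof of Lemma 3.** Since $v$ is active, all coordinates of $z_v$ exceed $2$ in absolute value, $\phi_1(z_v)=1$, and $s(z_v)$ is valid with time $t_v$. Suppose that a source $z_r$ holds a valid word $u$ of time $e_v$. Then $u\in W$.

Let $y$ be the corresponding mirror of any attacker. If $u_iy_i<2$ for some $i$, a unit step of $y_i$ in the direction $u_i$ is feasible. Along it, $F_{\rm copy}$ has derivative at least $2\gamma$. The only other term containing $y$ is its term in $F_{\rm ret}$. That term has a nonzero derivative only if $s(y)$ is valid with time $e_v$. In that case $s(y)=u$, since there is no collision, so the step increases $|y_i|$ and the derivative is nonnegative. The first-order gain thus exceeds $\gamma$, which is impossible.

Hence this mirror holds $u$ for every attacker, so its indicator $\chi$ and its gate $\phi_1$ both equal $1$. Move one coordinate of $z_v$ by a unit step toward zero. The derivative of $\bar F$ along this step is at most
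$$-C+24kK+2+12\gamma<-\gamma,$$
a contradiction. ∎

**Proof of Lemma 4.** Siblings $w0$ and $w1$ cannot both be active. Otherwise the source $z_{w1}$ of $z_{w0}$ would hold a valid word of time $t_{w1}=e_{w0}$, contrary to Lemma 3. The active nodes therefore form one path from the root, and it passes through $v$. Put $j=|v|+1$.

Say that a register is *pulled toward $u$ with strength $A$* if its vector of pull derivatives equals $-Au$. If $z_{j,2}$ is pulled toward $u$ with strength $A\ge26\gamma$, then it holds $u$. Indeed, a coordinate with $u_iz_i<2$ would allow a unit step with derivative at most $-A+12\gamma<-\gamma$. It suffices to establish such a pull toward a valid word of time $e_v$.

If $|v|=K$, the register $z_{j,2}$ is pulled toward $\mathrm{next}(s(z_v))$ with strength $1$. This word is valid with time $e_v$, because $W$ contains no end.

Let $|v|<K$. Put $\alpha_0=1$ and $\alpha_{b+1}=(\alpha_b/(80kC))^2$, so that $\alpha_2=26\gamma$. We show for $b=0,1,2$ that $z_{j,b}$ is pulled with strength at least $\alpha_b$ toward a valid word in $W$ of time $t_v+b2^{K-j}$. For $b=0$ the word is $c_v$, since $v$ is the only active node at its depth.

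Suppose the claim holds for some $b\le1$, with word $u$ and strength $A$, and write $z=z_{j,b}$. Feedback on $z$ is nonzero only if $vb$ is active. In that case $s(z)=u$, since there is no collision. So feedback is always nonpositive in the direction $u_i$ of coordinate $i$.

If $u_iz_i\le0$ for some $i$, the penalty is also nonpositive in that direction. The total derivative is then at most $-A+12\gamma<-\gamma$, which is impossible. Hence $s(z)=u$ and $h_{vb}=\phi_2(z)$.

By the choice of $v$ we have $h_{vb}<1$, so $|z_i|<3$ for some $i$. A unit step in the direction $u_i$ is feasible. The penalty along it must therefore be at least $A-13\gamma\ge A/2$.

Let $\kappa\in[0,2]$ be the average over the attackers of $\sum_r\chi_{j,b,r}\,\phi_1(y_{j,b,r})$. Since $|\partial_i\phi_1|\le6\sqrt{\phi_1}$ and $C\ge30$,
$$\frac A2\le\kappa\Big(6\sqrt{\phi_1(z)}\,(4kC+8k)+C\phi_1(z)\Big)\le27kC\,\kappa\sqrt{\phi_1(z)}.$$
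It follows that
$$\kappa\,\phi_1(z)\ge\tfrac12\kappa^2\phi_1(z)\ge\Big(\frac{A}{80kC}\Big)^2\ge\alpha_{b+1}.$$

Every mirror that contributes to $\kappa$ has a valid sign vector of time $t_v+(b+1)2^{K-j}$. These sign vectors all equal one word $u'\in W$, because there is no collision. Thus $z_{j,b+1}$ is pulled toward $u'$ with strength $\kappa\,\phi_1(z)\ge\alpha_{b+1}$. The case $b=2$ proves the lemma. ∎

**Proof of Theorem 1.** We first check that $F$ is a game. On each orthant the sign vectors are constant, and only $O(K)$ terms are not identically zero. Each such term has polynomially bounded values, gradient, and gradient Lipschitz constant. A term that depends on the sign of a coordinate vanishes whenever that coordinate lies in $[-1,1]$. The pieces therefore join smoothly, and the bounds hold on the whole domain.

For evaluation, let $H_{j,b}$ be the total activity of the nodes that use $z_{j,b}$. For $j\ge2$,
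$$H_{j,b}=\phi_2(z_{j,b})\sum_{b'\in\{0,1\}}H_{j-1,b'}\,\mathbf 1\big[s(z_{j,b})\text{ is valid with time }t(s(z_{j-1,b'}))+b2^{K-j}\big].$$
The quantities $c_v$ and $\hat z_v$ depend only on the register of $v$, so this recursion evaluates $F$ and $\nabla F$ in polynomial time.

Wherever a sign affects $F$, it equals the coordinate clipped to $[-1,1]$. Clipping and Boolean gates can be expressed by ReLUs, and products by squares. The same is true of the operations in Lemma 1. This gives the stated network.

Now take any $\gamma$-equilibrium and suppose that $W$ contains no end and no collision. Apply Lemma 4 to a deepest node $v$ with $h_v=1$, which exists because $h_\emptyset=1$. If $v=\emptyset$, we obtain a word of time $2^K$, which is impossible. Otherwise $z_{|v|+1,2}$ is a source of $z_v$, contradicting Lemma 3. So a solution of LINE can be read from $W$.

Finally, apply Lemma 1 with $\xi=\gamma$ and take a polynomial number $N\ge(5/\eta_0)^{1/a}$ of examples. Lemma 2 completes the proof. ∎

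### A.4 Proof of Theorem 2

The two updates in Definition 1 form a Lipschitz self-map of $\mathcal D^N\times\Theta$. Precomposing it with the projection onto this set gives a Lipschitz self-map of an enclosing box, computable to any precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD [5]. Projecting and rounding that point solves $\mathrm{AT}(a)$.

For hardness, apply Lemma 1 to the game of Proposition 1. Use $N$ disjoint parameter blocks and set $\ell_n(\delta_n,\theta)=\ell(\delta_n,\theta^{(n)})$. Write $g_n=\nabla_\theta\ell(\delta_n,\theta^{(n)})$. At an $\eta$-stationary point, some block satisfies
$$\|\theta^{(n)}-\Pi(\theta^{(n)}-g_n/N)\|\le\eta/\sqrt N.$$
Projection onto a cube is coordinatewise clipping, so multiplying the step by $N$ multiplies this residual by at most $N$. Hence $(\delta_n,\theta^{(n)})$ is $\eta\sqrt N$-stationary for the single loss $\ell$. For $a>1/2$, a polynomial $N$ makes $5N^{1/2-a}\le\eta_0$. ∎

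### A.5 Proofs of Lemma 5 and Theorem 3

**Proof of Lemma 5.** The function $\psi=\ell_n(\delta_n',\cdot)-\ell_n(\delta_n,\cdot)$ is $2$-Lipschitz. For $\theta'\in\Theta$ at distance $r$ from $\theta^+$, strong convexity gives
$$L(\delta',\theta')+\|\theta'-\theta\|^2\ge M(\delta,\theta)+\frac{r^2}2+\frac{\psi(\theta^+)-2r}N.$$
The claim follows from $r^2/2-2r/N\ge-2/N^2$. ∎

**Proof of Theorem 3.** By Theorem 2 and [7], it suffices to reduce $\mathrm{AT}(1/2)$ to local search. Put $\zeta=1/(100N^2)$. Fix grids of polynomial bit length in $\mathcal D$ and $\Theta$, fine enough to round any feasible point to a feasible grid point within $\zeta$. All approximations below use fixed deterministic procedures.

*States.* A state is a sequence of grid profiles $\delta^0,\dots,\delta^N$. Put $\theta_0=0$. Let $M_j=M(\delta^j,\theta_j)\in[0,1]$, let $\theta_j^+$ be its minimizer, and let $\theta_{j+1}$ be a grid point within $\zeta$ of $\theta_j^+$.

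*Potential.* From $(\delta^j,\theta_j)$, compute an integer $D_j\in[0,4N^2]$ with $|D_j-4N^2M_j|\le1$. The potential is the integer with digits $D_0,\dots,D_{N-1}$ in base $4N^2+1$, with $D_0$ the most significant.

*Neighbors.* For one $j<N$ and one $n$, replace $\delta_n^j$ by one of two candidates. The first is $\delta_n^{j+1}$. The second is a grid point within $\zeta$ of $\Pi_{\mathcal D}(\delta_n^j+\nabla_\delta\ell_n(\delta_n^j,\theta_j^+))$.

This is a PLS problem. Consider a local maximum. A change of $\delta^j$ leaves $\theta_j$ and $D_0,\dots,D_{j-1}$ unchanged, and an increase of $M_j$ by more than $1/N^2$ increases $D_j$. By Lemma 5, both candidates $\delta'_n$ therefore satisfy
$$\ell_n(\delta_n',\theta_j^+)\le\ell_n(\delta_n^j,\theta_j^+)+3/N.\tag{1}$$

Averaging (1) over $n$ for the first candidate gives
$$M_{j+1}\le L(\delta^{j+1},\theta_{j+1})\le L(\delta^j,\theta_j^+)+\frac3N+\zeta=M_j-\|\theta_j^+-\theta_j\|^2+\frac3N+\zeta .$$
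Summing over $j<N$, we find an index with $\|\theta_j^+-\theta_j\|^2\le4.01/N$. The optimality condition for $\theta_j^+$ is
$$\theta_j^+=\Pi_\Theta\big(\theta_j^+-\nabla_\theta L(\delta^j,\theta_j^+)-2(\theta_j^+-\theta_j)\big).$$
Since projection is nonexpansive, the learner's residual at $(\delta^j,\theta_j^+)$ is at most $4.01/\sqrt N$.

A projected ascent step of length $r$ increases a $1$-smooth function by at least $r^2/2$. By (1) for the second candidate, each attacker's residual satisfies $r^2/2\le3/N+\zeta$, so $r\le2.5/\sqrt N$.

Replacing $\theta_j^+$ by $\theta_{j+1}$ changes each residual by at most $3\zeta$. Thus one of the points $(\delta^j,\theta_{j+1})$ is $4.1/\sqrt N$-stationary. Evaluating their residuals approximately identifies one that is $5/\sqrt N$-stationary. ∎

### A.6 Proof of Theorem 4

It suffices to treat $a=1/2$, whose solutions also solve $\mathrm{AT}(a)$ for smaller $a$.

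**The query problem.** The input has two kinds of cells.

- A cell $v\in[T]$ contains $S(v)\in[T]\setminus\{1\}$ and, if $v\ne1$, also $P(v)\in[T]$.
- A cell $(t,i)\in[T]^2$ is either *idle* or points to a cell in layer $t+1$. The cell $(1,1)$ is never idle, and all cells in layer $T$ are idle.

A solution is a pair of cells that shows $P(S(v))\ne v$, or $S(P(v))\ne v$, or a pointer to an idle cell. The first kind of cell forms an End-of-Line instance, and the second a local search instance. Solving either suffices, so the problem is in PPAD ∩ PLS.

For $1\le r\le T-1$, call a partial input *$r$-safe* if three conditions hold: the edges $v\to S(v)$ and $P(v)\to v$ that it specifies form a partial injection; no pointer leads to a cell that it declares idle; and all pointers end in layers at most $T-r$. A safe input contains no solution, and its subsets are safe. A partial input *mentions* its assigned cells and the cells named in their contents. We use two properties.

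*Extension.* For $r\ge2$, an $r$-safe input with at most $T/5$ cells can be extended to any further cell so that it is $(r-1)$-safe. For the first kind, use the edges already specified and otherwise unmentioned vertices other than $1$. For the second kind, declare the cell idle unless it is $(1,1)$ or is pointed to. In those cases, point to an unassigned cell of the next layer.

*Gluing.* Suppose each $\rho\cup c_n$ is $r$-safe, and any cell mentioned by two different $c_n$ is assigned by $\rho$. Then $\rho\cup\bigcup_nc_n$ is $r$-safe. Indeed, a conflict between two of the $c_n$ occurs at a cell that both mention. That cell is assigned by $\rho$, so one of the two already conflicts with $\rho$.

Assume a reduction of cost $q$ with $T\ge2\cdot10^4q^{12}$. Put $\tau=1/(10qN^2)$ and $H=18q^2N^4$. Then $(\tau^{-2}+2)H\le T/10$, so all partial inputs below are small enough for extension.

**Step 1: choosing the model.** An *observation at $\theta$* is a pair $(\delta,c)$, where $c$ is a branch of the evaluation tree at $(\delta,\theta)$. It determines the value $L(\delta,\theta)$ and all gradients. Let $\Psi(r,\rho,\theta)$ be the supremum of the values of observations at $\theta$ for which $\rho\cup c$ is $r$-safe.

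Let $\psi(r)$ be the infimum of $\Psi(r,\rho,\theta)$ over all $\theta$ and all $(T-1-r)$-safe $\rho$ with at most $r$ cells. For $r\le T/10$, extension shows that such observations exist, so $\psi(r)\in[0,1]$. Hence some $r\in\{H,2H,\dots,(\tau^{-2}+1)H\}$ satisfies $\psi(r+H)\ge\psi(r)-\tau^2$. Write $\psi=\psi(r)$, and fix $\rho$ and $\theta$ in this infimum with
$$\Psi(r,\rho,\theta)\le\psi+\tau^2.\tag{2}$$

**Step 2: balancing gradients.** Let $\rho'$ arise from $\rho$ by at most $H$ extension steps. Call an observation $(\delta,c)$ at $\theta$ *strong* for $\rho'$ if $\rho'\cup c$ is $(r+q)$-safe and its value is at least $\psi-4q\tau$.

Take any $\theta'\in\Theta$. By the choice of $r$, there is an observation $(\delta,c')$ at $\theta+\tau(\theta'-\theta)$ with value at least $\psi-2\tau^2$ and with $\rho'\cup c'$ being $(r+H)$-safe. Extend this input along the evaluation tree at $(\delta,\theta)$ to obtain an observation $(\delta,c)$.

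Assumption 1 holds for every completion of this input, and $\|\theta'-\theta\|\le2\sqrt m$. The Lipschitz bound thus shows that $(\delta,c)$ is strong. By smoothness and (2), its gradient $g=\nabla_\theta L$ satisfies
$$\langle g,\theta'-\theta\rangle\ge-(3+2m)\tau\ge-1/N.$$

By the minimax theorem, the closed convex hull of the gradients of strong observations meets the convex set
$$\mathcal G=\{g:\langle g,\theta'-\theta\rangle\ge-1/N\text{ for all }\theta'\in\Theta\}.$$
All gradients have norm at most $1$. Sampling therefore gives a list of $N$ strong observations whose mean gradient is within $2/\sqrt N$ of $\mathcal G$. Call any such list a *bundle* for $\rho'$. Its *footprint* is the set of cells that its branches mention and $\rho'$ does not assign. A footprint has at most $3qN$ cells.

**Step 3: finding disjoint bundles.** We seek $2N^2$ bundles with pairwise disjoint footprints, where a bundle with empty footprint may be repeated. Start with $\rho'=\rho$. While no such family exists, take a maximal disjoint family and extend $\rho'$ to all cells in its footprints.

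Every bundle for the new $\rho'$ was a bundle for the old one, and by maximality its footprint has shrunk. Bundles always exist by Step 2. The process therefore succeeds within $3qN$ rounds, using at most $(3qN)^2\cdot2N^2=H$ extension steps.

**Step 4: assembling a stationary point.** Independently for each example $n$, choose a uniformly random bundle of the family and a uniformly random observation $(\delta^{(n)},c_n)$ in it. Set $\delta_n=\delta_n^{(n)}$. Let $g$ be the average over $n$ of the gradient $\nabla_\theta\ell_n$ reported by $c_n$.

The expectation of $g$ is the average of the bundle means, so it is within $2/\sqrt N$ of $\mathcal G$. Also $\mathbb E\|g-\mathbb Eg\|^2\le1/N$, so $\|g-\mathbb Eg\|\le2/\sqrt N$ with probability at least $3/4$. The chosen bundles have distinct indices with probability at least $3/4$. Fix an outcome in which both events occur. By gluing, $\rho^*=\rho'\cup\bigcup_nc_n$ is $(r+q)$-safe.

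For $\bar g\in\mathcal G$, the projection inequality gives $\|\theta-\Pi_\Theta(\theta-\bar g)\|^2\le1/N$. Hence, in every completion of $\rho^*$, the learner's residual at $(\delta,\theta)$ is at most $5/\sqrt N$.

Let $R_n$ be the residual of attacker $n$, which $c_n$ determines. Replace the $n$-th attack in $\delta^{(n)}$ by its projected ascent step, and extend $\rho\cup c_n$ along the corresponding evaluation tree. The result is $r$-safe, and the new observation has value at least $\psi-4q\tau+R_n^2/(2N)$. By (2), $R_n^2\le10qN\tau=1/N$.

Thus $(\delta,\theta)$ is $5/\sqrt N$-stationary for every completion of $\rho^*$. Extend $\rho^*$ along the solution tree at this point. The result is still safe, so the tree queries no solution. This contradicts the definition of a reduction. ∎
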